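# Curvature at the Minimizer: Optimal Convex Minimization with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the deterministic oracle complexity of convex minimization with an $H$-Lipschitz Hessian when the curvature is bounded only at a minimizer. Suppose that $\|\nabla^2f(x^\star)\|\le L_\star$ and $\|x^0-x^\star\|\le D$. In high dimension, the minimax error after $K$ evaluations of values, gradients, and Hessian–vector products is

$$
\Theta\!\left(\frac{L_\star D^2}{K^2}+\frac{L_\star^{3/5}(HD)^{2/5}D^2}{K^2}+\frac{HD^3}{K^{5/2}}\right).
$$

The constants are universal and there are no logarithmic factors. The optimal method needs only values and gradients, and stores a fixed number of vectors.

When the Hessian at the minimizer has smallest eigenvalue $\mu_\star>0$ and a fixed condition number, the optimal cost of entering the local accelerated regime is $\Theta((HD/\mu_\star)^{4/5})$. Finally, for $L_\star=0$, random Hessian probes improve the exponent from $5/2$ to $21/8$, up to logarithmic factors.

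## 1 Introduction

How much does a Lipschitz Hessian help a convex optimization method that never forms the Hessian? We answer this question for deterministic methods that evaluate the objective, its gradient, and Hessian–vector products (HVPs).

### 1.1 Motivation

Tupitsa's CaCuSESOP [1] uses a bounded number of HVPs per iteration and has error $O((L_0+HD_0)D_0^2/K^2)$. Here $D_0$ is the radius of the initial sublevel set, and $L_0$ is the largest Hessian norm on it. After a finite entry period, the method converges at an accelerated linear rate governed by $\nabla^2f(x^\star)$. The same paper proves that the exponent two is sharp.

In that lower bound, every query sees a quadratic function, so the difficult curvature is already present at the minimizer. The upper bound also pays for a second kind of curvature, of size $HD_0$, which appears away from the minimizer. This raises two questions. Must the second kind be as expensive as the first? How long must a method wait before only the local condition number matters?

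The second kind turns out to be cheaper. If the curvature in some direction is much larger than $L_\star$, then two gradients evaluated at opposite shifts in that direction give a stronger cut than convexity alone provides. This gain pays for the work caused by the large curvature. A matching lower bound shows that no deterministic method gains more.

### 1.2 Related work

Table 1 compares global rates and entry costs. We write $\chi=HD/\mu_\star$ and

$$
\mathcal E(K)=\frac{\bigl(L_\star+L_\star^{3/5}(HD)^{2/5}\bigr)D^2}{K^2}+\frac{HD^3}{K^{5/2}}. \tag{1}
$$

**Table 1.** The entry cost is the number of calls needed to reach error of order $\mu_\star^3/H^2$, for a fixed local condition number. For CaCuSESOP, $D$ stands for $D_0$.

| Method | Global rate | Rate for $L_\star=0$ | Entry cost |
|---|---|---|---|
| Accelerated gradient, with restarts [2, 3] | $(L_\star+HD)D^2/K^2$ | $K^{-2}$ | $\chi$ |
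| CaCuSESOP [1] | $(L_\star+HD)D^2/K^2$ | $K^{-2}$ | $\chi^{3/2}$ |
| Algorithm 2, with restarts | $\mathcal E(K)$ | $K^{-5/2}$ | $\chi^{4/5}$ |
| Deterministic lower bound | $\mathcal E(K)$ | $K^{-5/2}$ | $\chi^{4/5}$ |

CaCuSESOP has two advantages that the table does not show. It is parameter-free, and it needs Hessian continuity only on a sublevel set. We assume a global constant $H$ and supply the problem constants to the method.

**Smoothness near the solution.** Goujaud, Taylor, and Dieuleveut [4] study convex functions with a quadratic upper bound around the solution set. The optimal rate on that class is $1/K$. Our inequality (4) is the analogue of their interpolation inequality. Fox, Mishkin, Vaswani, and Schmidt [5] assume a small smoothness constant on a sublevel set, and use the global constant until that set is reached. Lobanov [6] studies acceleration when the Hessian norm is controlled by the objective gap. We impose a curvature bound at one point only.

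**Second-order methods.** With full Hessians, the optimal rate is $K^{-7/2}$ [7, 8]; see [9] for inexact Hessians. Those results count a whole matrix as one call. For vector oracles, quadratics give the lower bound $L_\star D^2/K^2$ [10, 2], which is the first term of (1). We know of no earlier publication containing the other two terms.

**Techniques.** Our outer loop is an inexact accelerated proximal method in the tradition of Güler [11] and Monteiro and Svaiter [7]. Carmon, Duchi, Hinder, and Sidford [12] extract a direction of negative curvature from a failed accelerated run; we extract one of large positive curvature. Shifted gradients are used in sharpness-aware minimization [13]. Damian, Nichani, and Lee [14] show that oscillations along a sharp direction move gradient descent toward smaller curvature. The lower bound uses the standard chain and rotation argument [10, 15] with a new hard function.

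### 1.3 Contributions and organization

- **A faster global method.** Algorithm 2 attains error $O(\mathcal E(K))$ with $K$ value and gradient evaluations (Theorem 3.1).
- **A matching lower bound.** Every deterministic method has worst-case error $\Omega(\mathcal E(K))$ in dimension $d\ge 11K$. Arbitrary query points and HVP directions are allowed, with no linear-span assumption (Theorem 4.1).
- **The optimal entry cost.** For a fixed local condition number, order $\chi^{4/5}$ calls are sufficient and necessary to enter the local regime (Theorems 3.2 and 4.2).
- **The effect of random probes.** For $L_\star=0$, a randomized variant needs $\widetilde O(\varepsilon^{-8/21})$ calls, whereas deterministic methods need $\Omega(\varepsilon^{-2/5})$ (Theorem 4.3).

Section 2 defines the method and proves its one-step estimates. Section 3 derives the global and local rates. Section 4 states the lower bounds and analyzes the randomized variant. The lower bounds are proved in Appendix A.

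## 2 The method and its one-step estimates

### 2.1 Notation and assumptions

We minimize $f:\mathbb R^d\to\mathbb R$ from a starting point $x^0$. Norms are Euclidean or the induced operator norms. One *oracle call* at $(x,v)$ returns $f(x)$, $\nabla f(x)$, and $\nabla^2f(x)v$. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Assumption 2.1 (Convexity and Lipschitz Hessian).** The function $f$ is convex and twice continuously differentiable. For some $H>0$ and all $x,y$,
$$
\|\nabla^2f(x)-\nabla^2f(y)\|\le H\|x-y\|.
$$

**Assumption 2.2 (Curvature at one minimizer).** There is a minimizer $x^\star$ with $\|x^0-x^\star\|\le D$ and $\|\nabla^2f(x^\star)\|\le L_\star$, where $D>0$ and $L_\star\ge0$.

The Lipschitz constant that we call $H$ is called $2H$ in [1]. We write $f_\star=f(x^\star)$ and use the Taylor estimates

$$
\begin{aligned}
\bigl|f(x+e)-f(x)-\nabla f(x)^Te-\tfrac12e^T\nabla^2f(x)e\bigr|&\le\tfrac H6\|e\|^3,\\
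\|\nabla f(x+e)-\nabla f(x)-\nabla^2f(x)e\|&\le\tfrac H2\|e\|^2.
\end{aligned}\tag{2}
$$

In particular, on the ball of radius $\rho$ about $x^\star$,

$$
f\le f_\star+\omega(\rho),\qquad \omega(\rho)=\tfrac12L_\star\rho^2+\tfrac16H\rho^3. \tag{3}
$$

### 2.2 Tangent analysis: the gain from a symmetric shift

Every tangent of $f$ lies below $f$. Maximizing the tangent at a point $q$ over the ball in (3) gives

$$
f(q)+\nabla f(q)^T(x^\star-q)\le f_\star+\omega(\rho)-\rho\|\nabla f(q)\|. \tag{4}
$$

A large gradient therefore gives a deep cut. To exploit large curvature in the same way, we evaluate gradients at two opposite shifts and average their tangents. For $h\in\mathbb R^d$, define

$$
f_h(x)=\frac{f(x+h)+f(x-h)}2,\qquad
\delta_h(q)=\frac{\nabla f(q+h)-\nabla f(q-h)}2.
$$

The function $f_h$ is convex, has an $H$-Lipschitz Hessian, and satisfies $f_h\ge f$. Denote its tangent at $q$ by $\ell_{h,q}(x)=f_h(q)+\nabla f_h(q)^T(x-q)$.

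**Lemma 2.3 (Shifted tangents).** If $\|h\|\le u$, then for all $q,x$ and $\rho>0$,
$$
\ell_{h,q}(x)\le f(x)+u\|\delta_h(q)\|,\qquad
\ell_{h,q}(x^\star)\le f_\star+\omega(\rho)-(\rho-u)\|\delta_h(q)\|.
$$

*Proof.* Let $\ell_\pm$ be the tangents of $f$ at $q\pm h$. Expanding them gives
$$
\ell_{h,q}=\tfrac12(\ell_++\ell_-)+\delta_h(q)^Th.
$$
The first claim follows from $\ell_\pm\le f$. For the second, apply (4) at both points and use $\|\nabla f(q+h)\|+\|\nabla f(q-h)\|\ge2\|\delta_h(q)\|$. ∎

The loss is proportional to $u$, while the gain at $x^\star$ is proportional to $\rho$. Both grow with the curvature along $h$.

### 2.3 The inner step and the outer iteration

The inner step applies Nesterov's method to a regularized version of $f_h$. When a descent test fails, the direction that caused the failure becomes the next shift.

**Algorithm 1 (Inner step).** The input is a center $y$ and numbers $\gamma,u>0$. Initialize $n=1$ and $h=0$.

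1. Set $\varphi(x)=f_h(x)+\frac\gamma2\|x-y\|^2$, $\xi^0=\zeta^0=y$, and
$$
S_i=\frac{4i^2}{\gamma n^2},\qquad b_i=S_i-S_{i-1},\qquad \eta_i=\frac{b_i^2}{S_i}.
$$
2. For $i=1,\dots,n$, compute
$$
q^i=\frac{S_{i-1}\xi^{i-1}+b_i\zeta^{i-1}}{S_i},\quad g^i=\nabla\varphi(q^i),\quad
\xi^i=q^i-\eta_ig^i,\quad \zeta^i=\zeta^{i-1}-b_ig^i.
$$
If $\varphi(\xi^i)>\varphi(q^i)-\frac{\eta_i}2\|g^i\|^2$, the run *fails*. In that case set $h\leftarrow ug^i/\|g^i\|$ and $n\leftarrow2n$, and return to step 1.
3. If all $n$ tests pass, the run *succeeds*. Return $x^+=\xi^n$ and $G=S_n^{-1}\sum_{i=1}^nb_i\nabla f_h(q^i)$.

Each inner iteration costs at most four calls. The whole procedure thus costs fewer than $8n$ calls, where $n$ is its final value. For the successful run, define

$$
s=\|x^+-y\|,\qquad
\ell=\sum_{i=1}^n\frac{b_i}{S_n}\ell_{h,q^i},\qquad
\sigma=\sum_{i=1}^n\frac{b_i}{S_n}\|\delta_h(q^i)\|.
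$$

The affine function $\ell$ has gradient $G$.

**Algorithm 2 (Acceleration with curvature shifts).** The input is $x^0$, numbers $\rho,\alpha>0$, and an integer $T$. Set $z^0=x^0$ and $A_k=\alpha k^3$. For $k=1,\dots,T$:

1. Set $a_k=A_k-A_{k-1}$, $\tau_k=a_k/A_k$, $\gamma_k=1/(2a_k\tau_k)$, and $u_k=\tau_k\rho/2$.
2. Set $y^k=(1-\tau_k)x^{k-1}+\tau_kz^{k-1}$.
3. Run Algorithm 1 on $(y^k,\gamma_k,u_k)$ and call its output $(x^k,G^k)$.
4. Set $z^k=z^{k-1}-a_kG^k$.

We write $n_k,s_k,\ell_k,\sigma_k$ for the quantities of the $k$th inner step.

### 2.4 The one-step estimates

The first lemma describes the two possible outcomes of a run.

**Lemma 2.4 (One run).** Consider a run with length $n$ and any shift with $\|h\|\le u$. Let $p$ minimize $\varphi$, and put $R=\|y-p\|$.

(a) If the run fails at iteration $i$, then $v=g^i/\|g^i\|$ satisfies
$$
\frac{\gamma n^2}{16}\le\gamma+v^T\nabla^2f(y)v+H(3R+u). \tag{5}
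$$

(b) If the run succeeds, then $R\le2s$ and
$$
f_h(x^+)+\frac\gamma2s^2\le\ell(y)-\frac{\|G\|^2}{4\gamma}. \tag{6}
$$
If, in addition, $h=uv$ with $\|v\|=1$, then
$$
v^T\nabla^2f(y)v\le\frac\sigma u+H(4s+u). \tag{7}
$$

*Proof.* A passed test gives $S_i\varphi(\xi^i)\le S_i\varphi(q^i)-\frac12b_i^2\|g^i\|^2$. Convexity and the definition of $q^i$ give
$$
S_{i-1}\varphi(q^i)\le S_{i-1}\varphi(\xi^{i-1})+b_i(g^i)^T(\zeta^{i-1}-q^i).
$$
Combine these inequalities with the expansion of $\|\zeta^i-x\|^2$ and sum. As long as the first $i$ tests pass, every $x$ satisfies
$$
S_i\varphi(\xi^i)+\tfrac12\|\zeta^i-x\|^2
\le\sum_{j\le i}b_j\bigl[\varphi(q^j)+(g^j)^T(x-q^j)\bigr]+\tfrac12\|y-x\|^2. \tag{8}
$$
Taking $x=p$ shows that $\|\zeta^i-p\|\le R$. Since $\xi^i=(S_{i-1}\xi^{i-1}+b_i\zeta^i)/S_i$, each $q^i$ is a convex combination of $\zeta^0,\dots,\zeta^{i-1}$. Hence
$$
\|q^i-p\|\le R,\qquad \|q^i-y\|\le2R \tag{9}
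$$
for every computed $q^i$, including the one at which a failure occurs.

For (a), failure implies $g^i\ne0$. Put $\lambda=1/\eta_i\ge\gamma n^2/16$ and $t=\|g^i\|/\lambda$. We claim that
$$
\lambda\le v^T\nabla^2\varphi(q^i)v+HR. \tag{10}
$$
The failed test and (2), applied to $\varphi$, give $\lambda<v^T\nabla^2\varphi(q^i)v+Ht/3$. This proves (10) when $t\le R$.

Suppose that $t>R$. Write $e=q^i-p$ and $g^i=Be$, where $B=\int_0^1\nabla^2\varphi(p+\theta e)\,d\theta\succeq0$. By Cauchy–Schwarz,
$$
\|g^i\|^2=(v^TBe)^2\le(v^TBv)(e^TBe)\le(v^TBv)\|g^i\|R.
$$
Since $\|g^i\|>\lambda R$, this gives $v^TBv>\lambda$. Now (10) follows from $\|B-\nabla^2\varphi(q^i)\|\le HR$. Finally, (9) gives $\|\nabla^2f_h(q^i)-\nabla^2f(y)\|\le H(2R+u)$, and (5) follows.

For (b), use (8) with $i=n$, $x=p$, and $S_n=4/\gamma$. Strong convexity of $\varphi$ gives
$$
\tfrac\gamma2\|x^+-p\|^2\le\varphi(x^+)-\varphi(p)\le\tfrac\gamma8R^2.
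$$
Thus $\|x^+-p\|\le R/2$, and so $R\le2s$.

The tangent of $\varphi$ at $q^j$ is at most $\ell_{h,q^j}(x)+\frac\gamma2\|x-y\|^2$. Therefore (8) also gives $\varphi(x^+)\le\ell(x)+\gamma\|x-y\|^2$ for every $x$. The choice $x=y-G/(2\gamma)$ proves (6).

If $h=uv$, then (9) and $R\le 2s$ yield
$$
\|\delta_h(q^i)\|\ge\frac12\int_{-u}^uv^T\nabla^2f(q^i+tv)v\,dt
\ge u\bigl(v^T\nabla^2f(y)v-H(4s+u)\bigr).
$$
Averaging over $i$ proves (7). ∎

The direction of the last failure is the shift of the successful run. We can therefore combine (5) and (7) and eliminate the Hessian from the work bound.

**Lemma 2.5 (The gain controls the work).** Algorithm 1 terminates, and its final run satisfies
$$
\frac{n^2}{64}\le2+\frac{\sigma}{\gamma u}+\frac{10Hs}{\gamma}+4\Bigl(\frac{Hu}\gamma\Bigr)^2. \tag{11}
$$

*Proof.* By (2), $\|\nabla f_h-\nabla f\|\le Hu^2/2$ everywhere. Strong convexity then shows that the minimizers of $\varphi$ for any two shifts are within distance $Hu^2/\gamma$. The right side of (5) is thus bounded over all runs, so the doubling stops.

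If $n=1$, the claim is immediate. Otherwise apply (5) to the preceding run. Its length is $n/2$, and its radius $R$ is at most $2s+Hu^2/\gamma$. Substituting (7) gives
$$
\frac{n^2}{64}\le1+\frac\sigma{\gamma u}+\frac{10Hs}\gamma+2\frac{Hu}\gamma+3\Bigl(\frac{Hu}\gamma\Bigr)^2.
$$
Use $2t\le1+t^2$ with $t=Hu/\gamma$. ∎

The same quantities $\sigma$ and $s$ appear as decreases in the outer potential
$$
P_k=A_k\bigl(f(x^k)-f_\star\bigr)+\tfrac12\|z^k-x^\star\|^2.
$$

**Lemma 2.6 (Potential decrease).** Every iteration of Algorithm 2 satisfies
$$
P_k+\frac{s_k^2}{4\tau_k^2}+\frac{\rho a_k\sigma_k}2\le P_{k-1}+a_k\omega(\rho). \tag{12}
$$

*Proof.* Multiply (6) by $A_k$, noting that $A_k\gamma_k/2=1/(4\tau_k^2)$ and $A_k/(4\gamma_k)=a_k^2/2$. Since $\ell_k$ is affine,
$$
A_k\ell_k(y^k)=A_{k-1}\ell_k(x^{k-1})+a_k\ell_k(x^\star)+a_k(G^k)^T(z^{k-1}-x^\star).
$$
With $h$ the final shift of this step, the update of $z^k$ now gives
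$$
A_kf_h(x^k)+\tfrac12\|z^k-x^\star\|^2+\frac{s_k^2}{4\tau_k^2}
\le A_{k-1}\ell_k(x^{k-1})+a_k\ell_k(x^\star)+\tfrac12\|z^{k-1}-x^\star\|^2. \tag{13}
$$
On the left, use $f_h\ge f$. On the right, apply Lemma 2.3 to each tangent in $\ell_k$. The coefficient of $\sigma_k$ is $A_ku_k-a_k\rho=-a_k\rho/2$, which proves (12). ∎

## 3 Global and local convergence

### 3.1 Global convergence

Summing (12) bounds the final error and the total work at the same time.

**Theorem 3.1 (Global complexity).** Let Assumptions 2.1 and 2.2 hold. For $\varepsilon>0$, set
$$
\rho=\min\Bigl\{\Bigl(\frac{\varepsilon}{2L_\star}\Bigr)^{1/2},\Bigl(\frac\varepsilon H\Bigr)^{1/3}\Bigr\},\qquad
T=\Bigl\lceil\Bigl(\frac{HD\rho^2}\varepsilon\Bigr)^{2/5}\Bigr\rceil,\qquad
\alpha=\frac{D^2}{\varepsilon T^3},
$$
where the first entry of the minimum is infinite if $L_\star=0$. If $\rho\ge D$, then $f(x^0)-f_\star\le\varepsilon$. Otherwise Algorithm 2 gives $f(x^T)-f_\star\le\varepsilon$ after at most
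$$
C\left[\sqrt{\frac{\bigl(L_\star+L_\star^{3/5}(HD)^{2/5}\bigr)D^2}{\varepsilon}}+\Bigl(\frac{HD^3}\varepsilon\Bigr)^{2/5}\right] \tag{14}
$$
value and gradient calls. In particular, for every $K\ge1$, error $C\mathcal E(K)$ is attainable with at most $K$ calls.

*Proof.* The choice of $\rho$ gives $\omega(\rho)\le\varepsilon/2$, so (3) settles the case $\rho\ge D$. Assume $\rho<D$. Since $A_T=D^2/\varepsilon$, summing (12) gives
$$
P_T+\sum_{k=1}^T\Bigl(\frac{s_k^2}{4\tau_k^2}+\frac{\rho a_k\sigma_k}2\Bigr)\le\frac{D^2}2+A_T\omega(\rho)\le D^2. \tag{15}
$$
This proves $f(x^T)-f_\star\le\varepsilon$.

To count the calls, note that $a_k\le3\alpha k^2$ and $\tau_k\le3/k$, so $a_k\tau_k^2\le27\alpha$. The choice of $T$ gives $\alpha H\sqrt T\le D/\rho^2$. By (15) and Cauchy–Schwarz, $\sum_ks_k/\tau_k\le2D\sqrt T$. The three variable terms of (11) therefore satisfy
$$
\begin{aligned}
\sum_k\frac{\sigma_k}{\gamma_ku_k}&=\frac4\rho\sum_ka_k\sigma_k\le\frac{8D^2}{\rho^2},\\
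\sum_k\frac{Hs_k}{\gamma_k}&\le54\alpha H\sum_k\frac{s_k}{\tau_k}\le\frac{108D^2}{\rho^2},\\
\sum_k\Bigl(\frac{Hu_k}{\gamma_k}\Bigr)^2&\le T(27\alpha H\rho)^2\le\frac{729D^2}{\rho^2}.
\end{aligned}
$$
Moreover, $H\rho^3\le\varepsilon$ implies $T\le2(D/\rho)^{2/5}\le2D^2/\rho^2$. Hence $\sum_kn_k^2\le CD^2/\rho^2$, and the number of calls is at most
$$
8\sum_kn_k\le C\sqrt T\,\frac D\rho
\le C\left[\frac D\rho+\Bigl(\frac{HD}\varepsilon\Bigr)^{1/5}\frac{D}{\rho^{3/5}}\right].
$$
If $\rho^2=\varepsilon/(2L_\star)$, this is bounded by the first term of (14). If $\rho^3=\varepsilon/H$, it is bounded by the second, because then $HD^3>\varepsilon$. For the last assertion, take $\varepsilon$ to be a sufficiently large universal multiple of $\mathcal E(K)$. ∎

### 3.2 Entry into the local accelerated regime

Suppose now that $\mu_\star I\preceq\nabla^2f(x^\star)\preceq L_\star I$ with $\mu_\star>0$. Strong convexity is not assumed elsewhere. Put
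$$
\kappa_\star=\frac{L_\star}{\mu_\star},\qquad \chi=\frac{HD}{\mu_\star},\qquad \varepsilon_{\rm loc}=\frac{\mu_\star^3}{H^2}.
$$
Up to a universal factor, $\varepsilon_{\rm loc}$ is the local threshold used in [1].

**Theorem 3.2 (Global-to-local complexity).** Under these conditions and Assumptions 2.1 and 2.2, let $0<\varepsilon\le\varepsilon_{\rm loc}$. Restarts of Algorithm 2 reach error $\varepsilon$ after at most
$$
C\left[\chi^{4/5}+\kappa_\star^{3/10}\chi^{7/10}+\sqrt{\kappa_\star\chi}
+\sqrt{\kappa_\star}\log\frac{2\varepsilon_{\rm loc}}\varepsilon\right]
$$
calls. For $\chi\ge\kappa_\star^3$, this is $O\bigl(\chi^{4/5}+\sqrt{\kappa_\star}\log(2\varepsilon_{\rm loc}/\varepsilon)\bigr)$.

*Proof.* Write $r=\|x-x^\star\|$. For $r\le\mu_\star/H$, estimate (2) gives $f(x)-f_\star\ge\mu_\star r^2/3$. Convexity along rays from $x^\star$ extends this to
$$
f(x)-f_\star\ge\frac{\mu_\star r}3\min\Bigl\{r,\frac{\mu_\star}H\Bigr\}\qquad\text{for all }x. \tag{16}
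$$
At stage $j\ge0$, apply Theorem 3.1 from the current point with
$$
D_j=2^{-j}D,\qquad \varepsilon_j=\frac{\mu_\star D_j}6\min\Bigl\{\frac{D_j}2,\frac{\mu_\star}H\Bigr\}.
$$
By (16), the output is within distance $D_{j+1}$ of $x^\star$, as the next stage requires.

Put $\chi_j=2^{-j}\chi$. If $\chi_j\ge2$, then $D_j^2/\varepsilon_j=6\chi_j/\mu_\star$ and $HD_j^3/\varepsilon_j=6\chi_j^2$. By (14), the stage costs at most
$$
C\bigl(\sqrt{\kappa_\star\chi_j}+\kappa_\star^{3/10}\chi_j^{7/10}+\chi_j^{4/5}\bigr).
$$
These costs sum geometrically. If $\chi_j<2$, then $\varepsilon_j=\mu_\star D_j^2/12<\varepsilon_{\rm loc}$. Each such stage costs $O(\sqrt{\kappa_\star})$, and successive targets decrease by a factor of four. Adding the two groups of stages proves the bound. ∎

## 4 Sharpness and the role of randomization

### 4.1 Why all three terms are necessary

A *deterministic method* chooses each query $(x,v)$, and its output $\widehat x$, as an arbitrary function of the problem constants and the earlier answers. Its memory and computation are unrestricted.

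**Theorem 4.1 (Global lower bound).** Let $H,D>0$, $L_\star\ge0$, $K\ge1$, and $d\ge11K$. For every deterministic method making at most $K$ calls, there is a function on $\mathbb R^d$ satisfying Assumptions 2.1 and 2.2 for which
$$
f(\widehat x)-f_\star\ge c\,\mathcal E(K).
$$

Together with Theorem 3.1, this identifies the minimax error for all values of the parameters. The entry exponent is also sharp, even when the minimizer is perfectly conditioned.

**Theorem 4.2 (Entry lower bound).** There is a universal $\chi_0$ with the following property. Let $\chi=HD/\mu_\star\ge\chi_0$ and $d\ge3\chi^{4/5}$. For every deterministic method making at most $c\chi^{4/5}$ calls, there is a function on $\mathbb R^d$ satisfying Assumptions 2.1 and 2.2, with $\nabla^2f(x^\star)=\mu_\star I$, for which $f(\widehat x)-f_\star>\varepsilon_{\rm loc}$.

Both proofs are in Appendix A.

### 4.2 Random probes improve the exponent

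Algorithm 1 discovers a sharp direction only when that direction causes a failure. A random probe can find a nearly sharpest direction in advance, which permits a larger shift.

We use the following guarantee for the Lanczos method with a random start [16]. Let $B\succeq0$ be a $d\times d$ matrix and let $\theta,\delta\in(0,1]$. After $O(\theta^{-1/2}\log(2d/\delta))$ products with $B$, the method returns a unit vector $v$ such that $(1+\theta)v^TBv\ge\|B\|$ with probability at least $1-\delta$.

**Theorem 4.3 (A faster randomized method).** Let Assumptions 2.1 and 2.2 hold with $L_\star=0$. Let $Q=HD^3/\varepsilon\ge1$ and $0<\delta<1$. There is a randomized method that, with probability at least $1-\delta$, reaches error $5\varepsilon$ after
$$
O\bigl(Q^{8/21}\log(2dQ/\delta)\bigr)
$$
calls.

In dimension $d=11K$ and for fixed $\delta$, this gives error $O(HD^3(\log K/K)^{21/8})$. Every deterministic method has worst-case error $\Omega(HD^3K^{-5/2})$ in the same dimension.

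*Proof.* Rescale so that $H=D=1$ and $\varepsilon\le1$. Set
$$
\rho=\varepsilon^{1/3},\quad u=\tfrac12\varepsilon^{3/7},\quad T=\lceil\varepsilon^{-2/7}\rceil,\quad
\alpha=\frac1{\varepsilon T^3},\quad \theta=\frac\rho{2Tu}.
$$
Then $u\le\rho/2$ and $\frac12\varepsilon^{4/21}\le\theta\le1$.

Modify Algorithm 2 as follows. At step $k$, apply Lanczos to $\nabla^2f(y^k)$ with accuracy $\theta$ and failure probability $\delta/T$, obtaining $v$. Use the fixed shift $h=uv$ in every run of Algorithm 1, so that a failure only doubles $n$. We work on the event that all $T$ Lanczos computations succeed.

**Step 1: bound the error.** Define $\bar f(x)=\max_{\|e\|\le u}f_e(x)\ge f(x)$ and $\lambda_k=v^T\nabla^2f(y^k)v$. The Lanczos guarantee and Assumption 2.1 give
$$
\|\nabla^2f(x^k)\|-v^T\nabla^2f(x^k)v\le\theta\lambda_k+2s_k.
$$
By (2) and then (7),
$$
\bar f(x^k)-f_h(x^k)\le\frac{u^2}2(\theta\lambda_k+2s_k)+\frac{u^3}3
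\le\frac{\theta u\sigma_k}2+3u^2s_k+u^3.
$$
Multiply by $A_k$. Since $A_k\le Ta_k$, Young's inequality gives
$$
A_k\bigl(\bar f(x^k)-f_h(x^k)\bigr)
\le\frac{\rho a_k\sigma_k}4+\frac{s_k^2}{8\tau_k^2}+18a_k^2u^4+A_ku^3.
$$
Let $\bar P_k$ be the potential $P_k$ with $\bar f(x^k)$ in place of $f(x^k)$. In (13), use $\ell_k\le f_h\le\bar f$ at $x^{k-1}$, and Lemma 2.3 at $x^\star$. We obtain
$$
\bar P_k+\frac{s_k^2}{8\tau_k^2}+\frac{\rho a_k\sigma_k}4
\le\bar P_{k-1}+\frac{a_k\varepsilon}6+18a_k^2u^4+A_ku^3.
$$
The parameters give $\sum_ka_k^2u^4\le3u^4/(\varepsilon^2T)\le3/16$ and $\sum_kA_ku^3\le Tu^3/\varepsilon\le1/4$. Hence
$$
\bar P_T+\sum_k\Bigl(\frac{s_k^2}{8\tau_k^2}+\frac{\rho a_k\sigma_k}4\Bigr)\le5, \tag{17}
$$
and $f(x^T)-f_\star\le5\varepsilon$.

**Step 2: count the calls.** All runs at step $k$ have the same radius $R$. By (5) the doubling stops, and then $R\le2s_k$. Since $\|\nabla^2f(y^k)\|\le2\lambda_k$, estimates (5) and (7) give
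$$
n_k^2\le C\Bigl(1+\frac{s_k+u}{\gamma_k}+\frac{a_k\sigma_k\tau_k}u\Bigr).
$$
As in Theorem 3.1, (17) yields $\sum_ks_k/\gamma_k\le C\alpha\sqrt T\le CT$. Also, $\sum_ku/\gamma_k\le Cu\alpha T^2\le CT$. By Cauchy–Schwarz and (17),
$$
\sum_kn_k\le CT+C\Bigl(\sum_k\frac{a_k\sigma_k}u\Bigr)^{1/2}\Bigl(\sum_k\tau_k\Bigr)^{1/2}
\le CT+C\sqrt{\frac{\log(2T)}{\rho u}}.
$$
The Lanczos computations add $O(T\theta^{-1/2}\log(2dT/\delta))$ calls. Each of $T$, $(\rho u)^{-1/2}$, and $T\theta^{-1/2}$ is $O(\varepsilon^{-8/21})$. ∎

## 5 Conclusion

Curvature that is absent at the minimizer costs less than curvature that persists there. For deterministic methods, formula (1) gives the exact order of this cost. It yields the optimal exponent $5/2$ at a flat minimizer and the optimal entry exponent $4/5$ at a nondegenerate one. HVPs do not improve either order for deterministic methods, since values and gradients already attain the lower bounds.

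Two questions remain open. We do not know whether (1) is attainable without supplied problem constants and without logarithmic losses. We also do not know whether the randomized exponent $21/8$ is optimal.

## Appendix A. Proof of the deterministic lower bounds

The hard function consists of $M$ chains of $N$ links, joined by coordinates that we call anchors. An unexplored chain has stiffness of order one. As its anchors approach their optimal values, its stiffness drops to order $1/M$ in every mode except one, and that mode keeps the objective gap large.

The proof has six steps. We build a convex block, assemble the chain, and estimate its gap and curvature. We then flatten the function near its minimizer, hide its coordinates by a rotation, and rescale. We take $x^0=0$. Auxiliary symbols are local to this appendix.

Let $E_j\subset\mathbb R^n$ be the span of the first $j$ coordinate vectors, with $E_0=\{0\}$. Call a $C^2$ function $\Phi$ a *chain* if $\nabla\Phi(E_j)\subset E_{j+1}$ for all $j<n$. By differentiation, a chain also satisfies $\nabla^2\Phi(x)v\in E_{j+1}$ for $x,v\in E_j$.

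**Step 1: build a convex block.** Fix three scalar functions:

- $\nu$ is smooth and nonincreasing, with $\nu(s)=4$ for $s\le0$ and $\nu(s)=1/s$ for $s\ge1/2$.
- $\beta$ vanishes on $[1,\infty)$ and satisfies $\beta''(s)=6(1-|s|)_+$. It is convex and nonincreasing, and equals $(1-s)_+^3$ for $s\ge0$. Both $|\beta'(s)|$ and $\beta''(s)$ are at most $6\min\{1,(1-s)_+\}$.
- $\phi(b)=\sqrt{1+b^2}-1$. It is convex, with $\phi(0)=\phi'(0)=0$ and $|b|-1\le\phi(b)\le|b|$.

For $e\in\mathbb R^N$, put $\Gamma(e,s)=\nu(s)\|e\|^2+C_1\beta(s)$. Completing the square shows that its second derivative in a direction $(\dot e,\dot s)$ is at least
$$
\Bigl[\Bigl(\nu''(s)-\frac{2\nu'(s)^2}{\nu(s)}\Bigr)\|e\|^2+C_1\beta''(s)\Bigr]\dot s^2.
$$
The coefficient of $\|e\|^2$ vanishes outside $[0,1/2]$. On that interval it is bounded, and $\beta''\ge3$. We may therefore fix a universal $C_1\ge1$ such that $\nabla^2\Gamma\succeq0$ whenever $\|e\|\le1$.

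Let $\Pi$ be the orthogonal projector onto the constant vectors of $\mathbb R^N$, and let $J(r)=r/\sqrt{1+\|r\|^2}$. We have $\|J(r)\|\le\min\{1,\|r\|\}$. The first three derivatives of $J$ are bounded independently of $N$, since $J(r)$ consists of the first $N$ components of $w/\|w\|$ at $w=(r,1)$. Define
$$
\Xi(r,s,t)=\Gamma\bigl((I-\Pi)J(r),s\bigr)+\Gamma\bigl(\Pi J(r),t\bigr)+C_2\|r\|^3.
$$
In the second derivative of the first two terms, the only possibly negative contribution is
$$
2\bigl[\nu(s)(I-\Pi)J(r)+\nu(t)\Pi J(r)\bigr]^TJ''(r)[\dot r,\dot r]\ge-C\|r\|\|\dot r\|^2.
$$
The cubic term contributes at least $3C_2\|r\|\|\dot r\|^2$. Thus $\Xi$ is convex for a universal $C_2\ge1$.

Since $\Xi$ is nonincreasing in $t$ and $\phi$ is convex, the block
$$
g(r,a,b)=\Xi\bigl(r,\;1+a,\;1+a-\phi(b)\bigr)
$$
is convex. It is also nonnegative, and its Hessian is $C$-Lipschitz. Indeed, on $\|e\|\le1$ the function $\Gamma$ has bounded first and second derivatives and a Lipschitz Hessian. The inner maps have bounded derivatives of orders one to three, and $\|r\|^3$ has a $C$-Lipschitz Hessian. None of these bounds depends on $N$.

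**Step 2: assemble the chain.** Take integers $M\ge1$ and $N\ge2$ with $N^2\ge M$, and let $n=MN$. For $x\in\mathbb R^n$, define the anchors $p_0=M$ and $p_i=x_{iN}$ for $1\le i\le M$. Put
$$
w_{iN}=\frac{p_i}{\sqrt N}\quad(0\le i\le M),\qquad w_j=x_j\quad(N\nmid j),
$$
and
$$
r^i=(w_{j-1}-w_j)_{(i-1)N<j\le iN},\qquad F(x)=\sum_{i=1}^Mg(r^i,p_{i-1},p_i).
$$
The map $x\mapsto(r^i,p_{i-1},p_i)_{i=1}^M$ is affine, and its linear part has norm at most $\sqrt6$. Hence $F$ is convex and has a $C$-Lipschitz Hessian.

Write $t_i=1+p_{i-1}-\phi(p_i)$. The entries of $r^i$ telescope, so
$$
\|\Pi r^i\|=\frac{|p_{i-1}-p_i|}N. \tag{18}
$$
Let $x^\star$ be the point with all $w_j=M/\sqrt N$. There $p_i=M$, $r^i=0$, and $t_i\ge1$. Thus $F(x^\star)=0=\min F$, and $\|x^\star\|\le2M^{3/2}$.

We check that $F$ is a chain. Suppose that $x_j=0$ for all $j\ge m$, where $(i-1)N<m\le iN$. We must show that $\partial_jF(x)=0$ for $j>m$.

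- Blocks before $i$ do not involve these coordinates.
- Blocks after $i$ are evaluated at $(0,0,0)$, where $g$ attains its minimum value zero. Their gradients vanish.
- In block $i$ we have $p_i=0$. Since $\phi'(0)=0$, the derivative of $g$ in its last argument vanishes. Since $\phi(0)=0$, the function $g(r,p_{i-1},0)$ depends on $r$ only through $\|r\|$, so $\nabla_rg$ is a multiple of $r^i$. A coordinate $x_j$ with $j>m$ enters only the differences $w_{j-1}-w_j$ and $w_j-w_{j+1}$, which are zero.

**Step 3: estimate the gap and the curvature.** Put
$$
\eta=\frac{M}{20N^2},\qquad \Omega=\{x:F(x)<\eta\}.
$$
We claim that
$$
|p_i-M|<M/2\qquad\text{for all }x\in\Omega\text{ and all }i. \tag{19}
$$
For $x\in\Omega$, the cubic terms give $\|r^i\|\le1$. Write $\Delta_i=|p_{i-1}-p_i|$. Then $t_i\le2+\Delta_i$, so $\nu(t_i)\ge1/(2+\Delta_i)$. By (18),
$$
F(x)\ge\frac1{2N^2}\sum_{i=1}^M\frac{\Delta_i^2}{2+\Delta_i}.
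$$
If (19) fails, the average of the $\Delta_i$ is at least $1/2$. The summand is convex and increasing in $\Delta_i$, so Jensen's inequality gives $F(x)\ge\eta$, a contradiction. In particular,
$$
x_n=0\quad\Longrightarrow\quad F(x)\ge\eta. \tag{20}
$$

Next we show that, for $x\in\Omega$,
$$
\|\nabla^2F(x)\|\le C\Bigl(\frac1M+\max_i\|r^i\|+\max_i(1-t_i)_+\Bigr). \tag{21}
$$
Replacing $r^i$ by zero changes $\nabla^2g$ by at most $C\|r^i\|$. At $(0,a,b)=(0,p_{i-1},p_i)$, the second derivative of $g$ in a direction $(\dot r,\dot a,\dot b)$ is
$$
2\nu(1+a)\|(I-\Pi)\dot r\|^2+2\nu(t_i)\|\Pi\dot r\|^2
+C_1\bigl[\beta''(t_i)(\dot a-\phi'(b)\dot b)^2-\beta'(t_i)\phi''(b)\dot b^2\bigr].
$$
By (19), $\nu(1+a)\le2/M$. For directions induced by a change in $x$, telescoping gives $\|\Pi\dot r\|^2=(\dot a-\dot b)^2/N^2\le(\dot a-\dot b)^2/M$. The bracket is at most $C(1-t_i)_+(\dot a^2+\dot b^2)$. Summing over the blocks proves (21). At the minimizer, it reads
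$$
\|\nabla^2F(x^\star)\|\le C/M. \tag{22}
$$

**Step 4: flatten the function near its minimizer.** In this step, let $M\ge2$ and $N=M^2$, so that $\eta=1/(20M^3)$. On $\Omega$, the cubic terms and the terms $\beta(t_i)$ give $\|r^i\|\le1/M$ and $(1-t_i)_+\le1/M$. We obtain
$$
\|\nabla^2F\|\le C/M,\qquad \|\nabla F\|\le C/M^2\qquad\text{on }\Omega. \tag{23}
$$
The first bound is (21). For the second, apply the Taylor upper bound to a step of length $1/M$ along $-\nabla F$, and use $F\ge0$.

For $x\in\Omega$, a non-anchor coordinate in block $i$ satisfies
$$
|x_j-x_j^\star|\le\sqrt N\|r^i\|+\frac{|p_{i-1}-M|}{\sqrt N}\le\frac32.
$$
With (19), this places $\Omega$ in the ball of radius $2M^{3/2}$ about $x^\star$. Convexity along rays then gives
$$
F(x)\ge\frac{\eta\|x-x^\star\|}{2M^{3/2}}\qquad(x\notin\Omega). \tag{24}
$$

For $0\le\mu\le M^{-9/4}/9$, define the convex radial function
$$
B_\mu(y)=\mu^2\sqrt{\mu^2+\|y\|^2}-\mu^3.
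$$
It satisfies $0\le B_\mu(y)\le\mu^2\|y\|$, $\|\nabla B_\mu\|\le\mu^2$, $\|\nabla^2B_\mu\|\le\mu$, and $\nabla^2B_\mu(0)=\mu I$. Its Hessian is $C$-Lipschitz, because $B_0=0$ and $B_\mu(y)=\mu^3B_1(y/\mu)$ for $\mu>0$. Write $B(x)=B_\mu(x-x^\star)$. By (24) and the bound on $\mu$, we have $B\le F/2$ outside $\Omega$.

Fix a smooth convex function $\psi$ with $\psi(t)=0$ for $t\le1/8$ and $\psi(t)=t-1/4$ for $t\ge3/8$. Then $0\le\psi'\le1$. Set
$$
W=F-B,\qquad \widehat F=B+\eta\,\psi(W/\eta).
$$
This function is convex, since
$$
\nabla^2\widehat F=(1-\psi')\nabla^2B+\psi'\nabla^2F+\frac{\psi''}\eta\nabla W\nabla W^T\succeq0.
$$
Near any point outside $\Omega$, it equals $F-\eta/4$. On $\Omega$, the bounds (23) also hold for $W$, so the displayed Hessian has local Lipschitz constant at most
$$
C\bigl(1+M^{-3}\eta^{-1}+M^{-6}\eta^{-2}\bigr)\le C.
$$
Hence $\widehat F$ has a globally $C$-Lipschitz Hessian.

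Near $x^\star$ we have $\widehat F=B$. By (20), the subspace $E_{n-1}$ lies outside $\Omega$. Therefore $\widehat F$ is a chain, and
$$
\min\widehat F=\widehat F(x^\star)=0,\qquad \nabla^2\widehat F(x^\star)=\mu I,\qquad
\widehat F\ge\frac{3}{80M^3}\ \text{ on }E_{n-1}. \tag{25}
$$

**Step 5: hide the coordinates.** Let $\Phi$ be a chain on $\mathbb R^n$, let $K<n$, and let $d\ge n+2K+1$. Fix a deterministic method and $\mu\ge0$. We construct $U\in\mathbb R^{d\times n}$ with orthonormal columns such that, on
$$
\Phi_U(x)=\Phi(U^Tx)+B_\mu(x-UU^Tx),
$$
the output after $K$ calls satisfies $U^T\widehat x\in E_{n-1}$.

Before answering call $j$, choose column $j$ orthogonal to the earlier columns and to all points and directions submitted so far, including those of call $j$. After the output is produced, choose the remaining columns orthogonal to all of these vectors and to $\widehat x$. The dimension bound makes these choices possible.

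For the query $(x,v)$ of call $j$, both $U^Tx$ and $U^Tv$ lie in $E_{j-1}$. By the chain property, the answer for the first term involves only the first $j$ columns. Since $B_\mu$ is radial, the answer for the second term is determined by $x-UU^Tx$ and $v-UU^Tv$, which involve only the first $j-1$ columns. All answers are thus consistent with the final matrix $U$, and the last coordinate of $U^T\widehat x$ is zero.

The point $Ux^\star$ minimizes $\Phi_U$, and the second term can only increase the gap. For $\Phi=\widehat F$, use the same $\mu$ as in Step 4, so that the Hessian at the minimizer is $\mu I$ on all of $\mathbb R^d$. For the other chains, take $\mu=0$.

**Step 6: rescale.** Let $C_0\ge1$ bound the constant in (22) and the Hessian Lipschitz constants of $F_U$ and $\widehat F_U$. For $\Phi\in\{F,\widehat F\}$, define
$$
f(x)=\frac{H\varsigma^3}{C_0}\,\Phi_U(x/\varsigma),\qquad \varsigma=\frac D{2M^{3/2}}. \tag{26}
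$$
This function has an $H$-Lipschitz Hessian and a minimizer within distance $D$ of the origin. A method for $f$ induces a method for $\Phi_U$, so Step 5 applies.

*Proof of Theorem 4.1.* It suffices to bound the error from below by the largest of the three terms in (1). Each construction below has $K<n\le8K$, so dimension $d\ge11K$ is enough.

For the first term, use the classical chain $\Phi(x)=\sum_{j=1}^n(x_{j-1}-x_j)^2$, with $x_0:=1$ and $n=K+1$. Its Hessian norm is at most $8$, its minimizer has norm $\sqrt n$, and $\Phi\ge1/n$ on $E_{n-1}$. The function $\frac{L_\star D^2}{8n}\Phi_U(\sqrt n\,x/D)$ is admissible and forces error at least $L_\star D^2/(8n^2)$.

For the third term, use $\widehat F$ with $\mu=0$ and $M=\lceil(K+1)^{1/3}\rceil$. Then $K<n=M^3\le8K$, and the Hessian vanishes at the minimizer. By (25) and (26), the error is at least
$$
cHD^3M^{-15/2}, \tag{27}
$$
which is at least $cHD^3K^{-5/2}$.

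For the middle term, assume $L_\star>0$ and put $m=(HD/L_\star)^{2/5}$. The three terms of (1) equal $HD^3/K^2$ multiplied by $m^{-5/2}$, $m^{-3/2}$, and $K^{-1/2}$, respectively. We may therefore assume $1\le m\le K^{1/3}$. Use $F$ with $M=\lceil m\rceil$ and $N=\lceil4K/M\rceil$. Then $N\ge2$, $N^2\ge M$, and $4K\le n\le6K$. By (22) and (26), the Hessian norm at the minimizer is at most
$$
\frac{H\varsigma}M=\frac{HD}{2M^{5/2}}\le L_\star.
$$
By (20), the error is at least
$$
\frac{H\varsigma^3}{C_0}\cdot\frac{M^3}{20n^2}\ge\frac{cHD^3}{m^{3/2}K^2}
=c\,\frac{L_\star^{3/5}(HD)^{2/5}D^2}{K^2}.\qquad∎
$$

*Proof of Theorem 4.2.* Use $\widehat F$ with
$$
M=\Bigl\lfloor\Bigl(\frac\chi{18C_0}\Bigr)^{4/15}\Bigr\rfloor,\qquad \mu=\frac{2C_0M^{3/2}}\chi.
$$
For large $\chi_0$ we have $M\ge2$, and the choice of $M$ gives $\mu\le M^{-9/4}/9$. The Hessian of (26) at its minimizer is $(H\varsigma\mu/C_0)I=\mu_\star I$.

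Since $c\chi^{4/5}<M^3\le\chi^{4/5}$, Step 5 applies to the stated budget and dimension. By (27), the error is at least
$$
cHD^3\chi^{-2}=c\chi\,\varepsilon_{\rm loc}.
$$
This exceeds $\varepsilon_{\rm loc}$ when $\chi_0$ is large enough. ∎
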